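\documentclass[final,1p,times]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\journal{}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pe}{\mathrm{Pe}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tho}{\theta^{\circ}}
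\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{Data screening and sharp P\'eclet exponents in Adam training of VPINNs
for coupled convection-diffusion-reaction systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the cost of training a variational physics-informed neural network
with Adam on a coupled system in which only some components are transported.
The network is nonlinear and of finite width, and the moments of Adam are the
actual ones. Each update carries a Gaussian perturbation of fixed, arbitrarily
small relative size. We give each parameter an order $0$, $1$ or $2$, read from
the architecture and the coupling graph. We prove that, apart from an explicit
transient, the parameters of order $k$ ignore the diffusive source during
$\Pe^{k-o(1)}$ iterations. From a non-degenerate initial point that already
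solves the transport problem, the cost with the best constant step is
$\Pe^{k_\star+o(1)}$, where $k_\star\in\{0,1,2\}$ is given by a rank condition.
The condition number is of order $\Pe^2$ in all three cases. When every
diffusive component exchanges with a convective one, disjoint subnetworks have
exponent $1$, also from a Gaussian initialization. Adam therefore does not
achieve the block rescaling proposed by Kouma and Bomisso. A shared trunk with a
narrow last layer has exponent $2$. Removing one term from the gradient makes
the cost of disjoint subnetworks independent of $\Pe$.
\end{abstract}

\begin{keyword}
physics-informed neural networks \sep Adam \sep dominant convection \sep
iteration complexity \sep coupling
\MSC[2020] 65K10 \sep 68T07 \sep 65N12 \sep 60J05
\end{keyword}
\end{frontmatter}

\section{Introduction}

A variational physics-informed neural network (VPINN) solves a partial
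differential equation by minimizing finitely many squared weak residuals
\cite{kharazmi}. Kouma and Bomisso \cite{kb} study systems in which some
components are transported with strength $b$, the others only diffuse, and the
two groups exchange linearly. Their double screening theorem shows that the Gram
matrix of the residuals has a condition number of order $\Pe^2$, where the
P\'eclet number $\Pe$ is proportional to $b$. For disjoint subnetworks, dividing
the step of the convective parameters by $b^2$ restores a bounded condition
number. They put forward the hypothesis that Adam \cite{kingma} exploits this
rescaling. They leave open both this hypothesis and the training outside the
tangent kernel regime.

The relevant theory of Adam falls into two groups. The first treats Adam as a
preconditioner. Upper bounds for simplified versions of Adam on diagonal,
diagonally dominant and block diagonal quadratics are given in \cite{das,zhang}.
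For multiphysics networks with a large coupling constant, Park, Kim and Hong
\cite{park} obtain a kernel growing linearly in that constant from a model of
the second moment. For one-way coupling they also prove a linear lower bound for
all diagonal preconditioners of the linearized dynamics. Global convergence of
Adam for wide networks on the Poisson equation is proved in \cite{gao}, with an
offset large enough to keep the preconditioner comparable to a multiple of the
identity. The effect of a shared second moment on unbalanced losses is examined
in \cite{elich,zheng}. The second group concerns the oscillations that Adam
sustains at the edge of stability \cite{cohen,fong} and its slow motion near a
manifold of minimizers \cite{li}.

These results do not give the cost of training for the systems of \cite{kb}. For
disjoint subnetworks a good diagonal preconditioner exists, so a lower bound has
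to show that the oscillating, nonlinear dynamics of Adam fails to find it. We
address three questions.
\begin{enumerate}[label=\textup{(Q\arabic*)},leftmargin=3em]
\item What does Adam learn about the diffusive equations when convection dominates?
\item How many iterations does it need, and how does this depend on the architecture?
\item Can the dependence on $\Pe$ be removed without weighting the loss?
\end{enumerate}
The results are as follows.
\begin{enumerate}[label=\textup{(A\arabic*)},leftmargin=3em]
\item The data are screened (Theorem~\ref{thm:main}). Apart from an explicit
transient, the parameters whose gradient carries the factor $b^k$ follow, during
$\Pe^{k-o(1)}$ iterations, a process that does not contain the diffusive source.
For $k=1$ this holds for every non-increasing sequence of steps.
\item The cost is $\Pe^{k_\star+o(1)}$, where $k_\star$ is the smallest $k$ such
that the parameters of order at most $k$ control the diffusive residual
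(Theorem~\ref{thm:cost}). On one and the same system, disjoint subnetworks can
have exponent $1$ and a shared trunk exponent $2$ (Corollary~\ref{cor:archi}).
Wide disjoint subnetworks with Gaussian initialization have exponent $1$
(Corollary~\ref{cor:gauss}). The rescaling of \cite{kb} would give exponent $0$.
\item For disjoint subnetworks, it suffices not to differentiate the convective
residual with respect to the diffusive parameters (Theorem~\ref{thm:remedy}).
\end{enumerate}
The tangent kernel is free to evolve in all these statements. There are two
standing restrictions. The lower bounds concern runs that stay in a compact
non-degenerate set, which may be large. The exponents are proved in the sense of
smoothed analysis \cite{spielman}: each update is perturbed by a Gaussian vector
whose size is a fixed, arbitrarily small fraction of the step. Without
perturbation we prove only that the cost is unbounded
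(Proposition~\ref{prop:exact}).

Section~\ref{sec:frame} sets up the problem. Sections~\ref{sec:mech},
\ref{sec:cost} and \ref{sec:rem} treat the three questions in turn.

\section{Framework}\label{sec:frame}

\subsection{Notation}

The Euclidean norm and inner product are $|\cdot|$ and $\ip{\cdot}{\cdot}$. We
write $\widehat x=x/|x|$, with $\widehat0=0$. The letters $C$ and $c_0$ denote
positive constants that may change from line to line. They never depend on $b$,
on the steps, or on the datum $y$ introduced below. An event is
\emph{overwhelming} with respect to a large parameter $\lambda$ if its
complement has probability $O(\lambda^{-q})$ for every $q$. Such events are
obtained from the Gaussian and Azuma--Hoeffding tail bounds and a union bound
over polynomially many pairs of times.

\subsection{The system and its residuals}\label{ssec:sys}

Let $\Omega$ be a bounded Lipschitz domain. The components $\{1,\dots,n\}$ are
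split into nonempty sets $\sC$ (convective) and $\sD$ (diffusive), and $P$ is
the projector onto the former. As in \cite{kb}, the problem is
\[
\mathcal Lu:=-\operatorname{div}(E\nabla u)+b\,(\boldsymbol\beta\cdot\nabla)Pu+Hu=f
\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\]
Here $E$ is diagonal and positive, $H$ is positive semidefinite,
$\boldsymbol\beta$ is a constant unit vector and $b\ge1$. The P\'eclet number is
a fixed multiple of $b$. We take $f=f^0+bf^1$ with $Pf^1=f^1$, which covers both
fixed sources and manufactured solutions.

The test functions $v_1,\dots,v_N\in C^2_c(\Omega)$ are linearly independent,
and $v_l^{(i)}$ is $v_l$ placed in component $i$. The network is any $C^\infty$
map $\theta\mapsto u_\theta$ from $\R^p$ to $L^2(\Omega)^n$. The residuals are
$r_{l,i}=\int_\Omega u_\theta\cdot\mathcal L^*v_l^{(i)}-\int_\Omega f_iv_l$, and
the loss is $\cJ=\frac12|r|^2$. They have the form
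\begin{equation}\label{eq:res}
r_\sC=b\,a(\theta)+c(\theta),\qquad r_\sD=d(\theta)-y,\qquad z:=r_\sC/b,
\end{equation}
where $a$, $c$ and $d$ do not depend on $b$. The vector $a$ is the residual of
the pure transport equation. The \emph{datum} $y$ is the tested diffusive
source. It ranges over a closed ball $Y$, while the convective source is fixed.

The $nN$ linear forms in $u$ that define $(a,d)$ are independent. Indeed, a
vanishing combination corresponds to a test function $(v_\sC,v_\sD)$. Taking
$u=(0,v_\sD)$ gives $v_\sD=0$ by coercivity. Then
$\boldsymbol\beta\cdot\nabla v_\sC=0$, so that $v_\sC=0$. The same argument
shows that the forms defining $d$ remain independent as forms in $u_\sD$ alone.

\subsection{The order of a parameter}

The \emph{order} $k_j$ of the parameter $\theta_j$ is $2$ if
$\partial_ja\not\equiv0$. It is $1$ if $\partial_ja\equiv0$ and
$\partial_jc\not\equiv0$, and $0$ otherwise. Typically, a convective subnetwork
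or a shared trunk has order $2$. The subnetwork or the head of a diffusive
component has order $1$ if that component exchanges with a convective one, and
order $0$ if it does not. We write $\theta^{(k)}$ for the parameters of order at
least $k$. For $k_j\ge1$, set
\[
A_j=\begin{cases}\partial_ja&\text{if }k_j=2,\\ \partial_jc&\text{if }k_j=1,\end{cases}
\qquad \Gamma_j=\ip{A_j}{a},\qquad G_j=b^{-k_j}\partial_j\cJ .
\]
The matrix with columns $(A_j)_{k_j=2}$ is denoted by $A$. The function
$\Gamma_j$ depends only on $\theta^{(k_j)}$. By \eqref{eq:res},
\begin{equation}\label{eq:G}
G_j=\ip{A_j}{z}+\mathbf 1_{k_j=2}\,b^{-1}\ip{\partial_jc}{z}
+b^{-k_j}\ip{\partial_jd}{r_\sD}.
\end{equation}
On bounded sets, $G_j=\Gamma_j+O(b^{-1})$, and $G_j$ is Lipschitz uniformly in $b$.

\subsection{The optimizer}

Fix $0\le\beta_1<\sqrt{\beta_2}<1$ and an offset $\epsilon\in[0,1]$. The default
values of Adam are allowed. With
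$\pi_{t,i}(\beta)=(1-\beta)\beta^{t-i}/(1-\beta^{t+1})$, define for a sequence $g$
\[
\mathsf m_t(g)=\sum_{i=0}^t\pi_{t,i}(\beta_1)g_i,\qquad
\norm g_t^2=\sum_{i=0}^t\pi_{t,i}(\beta_2)|g_i|^2,\qquad
\Phi^\epsilon_t(g)=\frac{\mathsf m_t(g)}{\norm g_t+\epsilon},
\]
with $0/0=0$. The norm is also used for sequences of vectors. Inside these
expressions, $G(\theta)$ stands for the sequence $(G(\theta_i))_i$.

Let $1\ge\eta_0\ge\eta_1\ge\dots>0$ be deterministic steps, which may depend on
$b$. Fix $\sigma>0$, and let $\xi_{-1},\xi_0,\dots$ be independent standard
Gaussian vectors. The \emph{run} from $\tho$ is
\begin{equation}\label{eq:adam}
\theta_0=\tho-\eta_0\sigma\xi_{-1},\qquad
\theta_{t+1}=\theta_t-\eta_t(U_t+\sigma\xi_t),\qquad
U_{t,j}=\Phi_t^\epsilon\bigl(\partial_j\cJ(\theta)\bigr).
\end{equation}
For $\sigma=0$ this is full-batch Adam with bias correction. For $k_j\ge1$,
$U_{t,j}$ is also the value of $\Phi_t$ on $G_j(\theta)$ with offset
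$\epsilon b^{-k_j}$. We write $z_t=z(\theta_t)$, and $\cF_t$ is generated by
$\xi_{-1},\dots,\xi_{t-1}$.

The \emph{screened run} $\bar\theta$ is the recursion \eqref{eq:adam} for the
parameters of order at least $1$, with $\partial_j\cJ$ replaced by its leading
term $b^{k_j}\Gamma_j$. It is a closed recursion, and so is its part of order
$2$. Its law does not depend on $y$.

\subsection{Non-degeneracy}

For a compact set $\cK\subset\R^p$, let $\tau$ be the first time at which
$\theta_t\notin\cK$.

\begin{assumption}[\textbf{Non-degenerate set}]\label{ass}
The matrix $A$ has full row rank on $\cK$. Moreover, for every $j$ with $k_j\ge1$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\norm{\partial_ju_\theta}_{L^2}\le C|A_j(\theta)|$ on $\cK$;
\item if $X$ is Gaussian with any mean and covariance $s^2I$, $0<s\le\sigma$,
then for all $\lambda>0$
\[
\PP\bigl(X\in\cK,\ |A_j(X)|\le\lambda s\bigr)
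+\PP\bigl(X\in\cK,\ |\Gamma_j(X)|\le\lambda s|A_j(X)|\bigr)\le C\lambda .
\]
\end{enumerate}
\end{assumption}

We then set $\mu=\min_{\theta\in\cK,\,|e|=1}\sum_{k_j=2}|\ip{A_j(\theta)}e|>0$.

A point is called \emph{regular} if $A$ has full row rank there, and if
$A_j\neq0$ and $|\Gamma_j|+|\nabla\Gamma_j|>0$ there for all $k_j\ge1$. Regular
points form an open set. Where $a=0$, the last condition follows from the first
two, because the gradient of $\Gamma_j$ in $\theta^{(2)}$ is then
$A^{\mathsf T}A_j$.

By the \emph{one-dimensional setting} we mean that $\Omega=(0,1)$, that the
$v_l$ are nonnegative, and that three of them are supported in disjoint
intervals. The B-splines of \cite{kb} are an example. With $g_0(x)=x(1-x)$, the
disjoint subnetworks used there are
\begin{equation}\label{eq:net}
u_{\theta,i}(x)=g_0(x)\Bigl(o_i+M^{-1/2}\sum_{l=1}^MW_{il}\tanh(\omega_{il}x+o_{il})\Bigr).
\end{equation}

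\begin{proposition}[\textbf{Validity of the assumption}]\label{prop:ass}
Assumption~\ref{ass} holds in each of the following cases.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The network is arbitrary and all points of $\cK$ are regular.
\item The network is \eqref{eq:net}, in the one-dimensional setting, and on
$\cK$ the matrix $A$ keeps full row rank when the columns of any one neuron are
removed.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that one partial derivative of a smooth function $\gamma$ has modulus at
least $c_0$ on a cube $Q$. Integrating first in that coordinate gives
\begin{equation}\label{eq:cube}
\PP\bigl(X\in Q,\ |\gamma(X)|\le\lambda s\bigr)\le\lambda/c_0 .
\end{equation}

(i) The functions $|A_j|$ are bounded above and below on $\cK$. The zeros of
$\Gamma_j$ in $\cK$ are covered by finitely many open cubes as in
\eqref{eq:cube}, and $|\Gamma_j|\ge c_0$ on the rest of $\cK$. Since (b) is
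trivial when $\lambda$ is bounded below, both conditions follow.

(ii) Let $\theta_j$ belong to subnetwork $i$. Then
$A_j=\mathsf L_i(\partial_ju_{\theta,i})$, where $\mathsf L_i\varphi$ is, up to
an injective linear map, $(\int\varphi'v_l)_l$ if $i\in\sC$ and
$(\int\varphi v_l)_l$ if $i\in\sD$. Up to a constant factor,
$\partial_ju_{\theta,i}=\alpha\varphi$, where $(\alpha,\varphi)$ is one of
\[
(1,g_0),\qquad
\Bigl(W,\frac{x^\iota g_0}{\cosh^2(\omega x+o)}\Bigr)\ \ (\iota=0,1),\qquad
\Bigl(|(\omega,o)|,\frac{g_0\tanh(\omega x+o)}{|(\omega,o)|}\Bigr).
\]
For $\theta\in\cK$, these functions $\varphi$, together with the functions
$g_0\,(\omega x+o)$ with $|(\omega,o)|=1$, form a compact subset of $C^1[0,1]$.
Each of them has at most one zero in $(0,1)$, this zero is simple, and
$\log|\varphi|$ is strictly concave on either side of it. Hence $\varphi'$ has
at most two zeros in $(0,1)$. So each of $\varphi$ and $\varphi'$ keeps a strict
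sign on one of the three intervals, and $\mathsf L_i\varphi\ne0$. By
compactness, $|A_j|$ is comparable to $|\alpha|$. This gives (a) and the first
term of (b).

For the second term, note that $A_j$ depends on at most one neuron. Condition on
the parameters of this neuron, so that $e=\widehat{A_j}$ is fixed. By the rank
assumption, $\cK$ has a finite cover by cubes, independent of $e$, on each of
which $\ip ea$ has a partial derivative of modulus at least $c_0$ in a
coordinate outside this neuron. We conclude by \eqref{eq:cube}.
\end{proof}

\section{The mechanism: screening of the data}\label{sec:mech}

\subsection{The data screening theorem}

A smooth vector-valued function $F$ of $\theta^{(k)}$ is an \emph{observable of
order $k$} if $|\partial_jF|\le C|A_j|$ on $\cK$ whenever $k_j\ge k$. We put
$L_F=\max_\cK\sum_j|\partial_jF|$. On a set of regular points, $\theta^{(k)}$
itself is an observable. By Assumption~\ref{ass}(a), so is any continuous linear
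function of the components of $u_\theta$ that depend only on $\theta^{(k)}$.

\begin{theorem}[\textbf{Data screening}]\label{thm:main}
Let $\cK\ni\tho$ satisfy Assumption~\ref{ass}. Let $k\in\{1,2\}$,
$\delta\in(0,1)$ and $T\le b^{k-\delta}$. If $k=2$, assume also that the step is
constant, that $a(\tho)=0$ and that all points of $\cK$ are regular. Set
\[
\eta_*=b^{-k/2+\delta/4},\qquad t_*=T\wedge\inf\{t:\eta_t<\eta_*\}.
\]
Let $F$ be an observable of order $k$. The run and the screened run can be
coupled so that, with probability $1-o(1)$ as $b\to\infty$,
\begin{equation}\label{eq:main}
\bigl|F(\theta_t)-F(\bar\theta_{t\wedge t_*})\bigr|
\le\frac{4BL_F}{\mu}\,|a(\theta_{t_*})|\,\mathbf 1_{t>t_*}+o(1)
\qquad\text{for all }t\le T\text{ with }t<\tau .
\end{equation}
Here $B=\bigl((1-\beta_2)(1-\beta_1^2/\beta_2)\bigr)^{-1/2}$, and both terms
$o(1)$ are uniform in $T$, in the steps and in $y\in Y$. Moreover, if $\eta_0$
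is small enough, then outside an event of probability $C\eta_0$,
\begin{equation}\label{eq:atstar}
|a(\theta_{t_*})|\le|a(\tho)|+C\sqrt{\eta_0}+C/b\qquad\text{on }\{t_*<\tau\}.
\end{equation}
\end{theorem}

Thus, while the step exceeds $\eta_*$, the parameters of order $k$ move
independently of $y$. Afterwards they finish solving the transport problem and
then stop.

\begin{remark}
The following heuristic explains the exponents. With step $\eta$, the residual
$r_\sC$ oscillates with amplitude $b\eta$. The denominator of Adam for a
parameter of order $k$ is then about $b^k\eta$, and its effective step is
$b^{-k}$ whatever $\eta$ is. The ratio between orders $2$ and $1$ is $b^{-1}$,
whereas the rescaling of \cite{kb} requires $b^{-2}$. The difficulty is that
each update still has size $\eta$ and depends nonlinearly on the whole
oscillation. We must show that these updates cancel up to
$\eta^2+b^{-k}$ per step.
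\end{remark}

\subsection{Three elementary lemmas}

Put $\rho=\sqrt{\beta_2}$ and $V_t(w)=\norm{w-w_t}_t$.

\begin{lemma}[\textbf{The Adam map}]\label{lem:adam}
For real sequences $g,g'$, a real number $h$ and a sequence of vectors $w$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $|\Phi^\epsilon_t(g)|\le B$;
\item $|\Phi^\epsilon_t(g)-\Phi^{\epsilon'}_t(g')|
\le2B\bigl(\norm{g-g'}_t+|\epsilon-\epsilon'|\bigr)/\norm{g'}_t$;
\item $h\,\Phi_t^\epsilon(g)\ge|h|-2B(\norm{g-h}_t+\epsilon)$;
\item $\norm w_t\le\rho^{t-s}\norm w_s$ if $w$ vanishes on $(s,t]$, and in all
cases $V_{t+1}(w)\le\rho\,(V_t(w)+|w_{t+1}-w_t|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $(1-\beta)\beta^{t-i}\le\pi_{t,i}(\beta)\le\beta^{t-i}$, the
Cauchy--Schwarz inequality gives $|\mathsf m_t(g)|\le B\norm g_t$, hence (a).
The difference in (b) equals
\[
\frac{\mathsf m_t(g-g')+\Phi_t^\epsilon(g)\,(\norm{g'}_t+\epsilon'-\norm g_t-\epsilon)}
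{\norm{g'}_t+\epsilon'} .
\]
Taking $g'\equiv h$ and $\epsilon'=0$ gives (c). Finally,
$\pi_{t,i}(\beta_2)\le\beta_2^{t-s}\pi_{s,i}(\beta_2)$ for $i\le s\le t$. This
gives the first part of (d), and the second follows by applying it to
$w-w_{t+1}$.
\end{proof}

\begin{lemma}[\textbf{Confinement}]\label{lem:conf}
Let $\mu_0>0$, $\nu\ge1$ and $\eta_t\in[\eta/2,\eta]$. On a time interval
starting at $s$, let $z_{t+1}=z_t-\eta_t(h_t+\zeta_t)$, where
$|h_t|,|\zeta_t|\le\nu$ and
\[
\ip{z_t}{h_t}\ge\mu_0|z_t|-\nu\eta,\qquad
\Bigl|\sum_{t'\le i<t}\eta_i\ip{\widehat z_i}{\zeta_i}\Bigr|\le\nu\eta\sqrt{t-t'}
\quad(t'\le t).
\]
Then $|z_t|\le\bigl(|z_s|-\frac{\mu_0}2\sum_{s\le i<t}\eta_i\bigr)_++C\nu^2\eta$,
where $C$ depends only on $\mu_0$.
\end{lemma}

\begin{proof}
Let $R=12\nu^2\eta/\mu_0$. If $|z_i|\ge R$, the inequality
$|z+x|\le|z|+\ip{\widehat z}x+|x|^2/(2|z|)$ gives
$|z_{i+1}|\le|z_i|-\frac34\mu_0\eta_i-\eta_i\ip{\widehat z_i}{\zeta_i}$. Let
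$t'\in[s,t]$ be the smallest time such that $|z_i|\ge R$ on $[t',t)$. Summing,
\[
|z_t|\le|z_{t'}|-\frac{\mu_0}2\sum_{t'\le i<t}\eta_i
+\eta\Bigl(\nu\sqrt{t-t'}-\frac{\mu_0}8(t-t')\Bigr).
\]
The last term is at most $C\nu^2\eta$. Either $t'=s$, or
$|z_{t'}|\le R+2\nu\eta$.
\end{proof}

The next lemma is the discrete form of the Girsanov argument used in asymptotic
couplings \cite{hms}.

\begin{lemma}[\textbf{Change of drift}]\label{lem:girs}
Let $X_{t+1}=D_t+\Sigma_t\xi_t$, where $D_t$ is $\cF_t$-measurable and
$\Sigma_t$ is deterministic and of full row rank. Consider also the recursion
$\bar X_{t+1}=\bar D_t(\bar X)+\Sigma_t\xi_t$ with the same initial data, where
$\bar D_t$ is a function of the path up to time $t$. Put
$\Delta_t=\Sigma_t^+(D_t-\bar D_t(X))$, with $\Sigma_t^+$ the pseudoinverse. If
$\tau'$ is a bounded stopping time and $\EE\sum_{t<\tau'}|\Delta_t|^2\le K$,
then the two processes can be coupled so that they agree up to time $\tau'$ with
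probability at least $\max\bigl(1-\sqrt K,\ \frac12\exp(-K)\bigr)$.
\end{lemma}

\begin{proof}
Up to time $\tau'$, $X$ solves the second recursion driven by
$\xi'_t=\xi_t+\mathbf 1_{t<\tau'}\Delta_t$. By the chain rule, the relative
entropy of the law of $\xi'$ with respect to the standard Gaussian law is at
most $K/2$. The Pinsker and Bretagnolle--Huber inequalities
\cite[Lemmas~2.5 and~2.6]{tsybakov} show that $\xi'$ can be coupled to equal a
standard Gaussian sequence with the stated probability. We drive $\bar X$ with
that sequence.
\end{proof}

\subsection{Cancellation of the oscillations}

Let $A$ range over a compact set of matrices of full row rank, and let
$\eta_t\in[\eta/2,\eta]$. Suppose that $w_{t+1}+\eta_t\sigma A\xi_t$ is
$\cF_t$-measurable for all $t\ge s$. Then, for a unit vector $e$ and $t\ge s$,
\begin{equation}\label{eq:anti}
\PP\bigl(|\ip e{w_{t+1}}|\le\lambda\eta\mid\cF_t\bigr)\le C\lambda,\qquad
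\EE\bigl[\norm{\ip ew}_{t+3}^{-2}\mid\cF_t\bigr]\le C\eta^{-2}.
\end{equation}
The first bound is a bound on a Gaussian density. Used at three consecutive
times, it gives
$\PP(\norm{\ip ew}_{t+3}\le\lambda\eta\mid\cF_t)\le C\lambda^3$, which implies
the second.

\begin{lemma}[\textbf{Loss of sign}]\label{lem:sign}
Let $A$ be as above, with columns $A_j$, and let $\eta_t\in[1/2,1]$. Given
$w_0,\dots,w_s$, define for $t\ge s$
\begin{equation}\label{eq:frozen}
w_{t+1}=w_t-\eta_tA\bigl(\Psi_t(w)+\sigma\xi_t\bigr),\qquad
\Psi_{t,j}(w)=\Phi^0_t\bigl(\ip{A_j}w\bigr).
\end{equation}
For every $q$ there is $\ell_0$ such that, if $\ell\ge\ell_0$ and
$\norm w_s\le\ell^{1/10}$, then
$|\EE\,\Phi^0_{s+\ell}(\ip ew)|\le\ell^{-q}$ for every vector $e$.
\end{lemma}

\begin{proof}
We couple the process with its mirror image. Assume $|e|=1$, discard the zero
columns of $A$, and put $m=\lfloor\sqrt\ell\rfloor$. By
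Lemma~\ref{lem:adam}(c), for some $\mu_0>0$,
\begin{equation}\label{eq:descw}
\ip{w_t}{A\Psi_t(w)}\ge\mu_0|w_t|-CV_t(w).
\end{equation}

\emph{Step 1.} With overwhelming probability in $\ell$, $|\xi_t|\le\log\ell$ on
$[s,s+\ell]$. Then $V_t(w)\le C\ell^{1/10}$ by Lemma~\ref{lem:adam}(d).
Lemma~\ref{lem:conf} applies with $\zeta_t=\sigma A\xi_t$ and
$\nu=C\ell^{1/10}$, again with overwhelming probability, and gives
$|w_t|\le C\ell^{1/5}$. Together with \eqref{eq:anti}, this shows that the event
\begin{equation}\label{eq:goodw}
\norm w_t\le\sqrt m,\qquad\norm{\ip{e'}w}_t\ge\exp(-\sqrt m)
\qquad\bigl(s<t\le s+\ell,\ e'\in\{e\}\cup\{\widehat{A_j}\}_j\bigr)
\end{equation}
is overwhelming.

\emph{Step 2.} Let $w$ and $w'$ solve \eqref{eq:frozen} from two histories of
norm at most $\sqrt m$ at a time $s'$. We claim that they can be coupled to
agree on $(s'+m,s'+2m]$ with probability at least $c_0$, independent of $m$.

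By \eqref{eq:descw},
$\EE|w_{t+1}|^2\le\EE|w_t|^2-\mu_0\EE|w_t|+C\,\EE V_t(w)+C$. By
Lemma~\ref{lem:adam}(d), $\EE V_t(w)\le C(1+\rho^{t-s'}\sqrt m)$. Summing, and
using $\norm w_t\le|w_t|+V_t(w)$, we get
$\sum_{s'\le t<s'+m}\EE\norm w_t\le Cm$. The same holds for $w'$. Hence there is
a deterministic $t_1\in[s',s'+m)$ such that two independent copies satisfy
$\norm w_{t_1}+\norm{w'}_{t_1}\le C$ with probability at least $1/2$.

Condition on two such histories, and append the future of $w$ to both. The two
conditional means of the next value then differ by at most $C$ for $t<t_1+3$.
For $t\ge t_1+3$, Lemma~\ref{lem:adam}(b) and (d) bound their difference by
$C\rho^{t-t_1}\sum_j\norm{\ip{\widehat{A_j}}w}_t^{-1}$. By \eqref{eq:anti},
Lemma~\ref{lem:girs} applies with $K=C$. This proves the claim.

\emph{Step 3.} Start $w'$ from the history $(-w_0,\dots,-w_s)$. Since $\Psi_t$
is odd, $w'$ has the law of $-w$. Cut $[s,s+\ell]$ into blocks of length $2m$.
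Use the coupling of Step~2 on successive blocks until it succeeds, and then
couple each step maximally. The probability that both copies satisfy
\eqref{eq:goodw} and that no block succeeds is at most
$(1-c_0)^{\lfloor\ell/2m\rfloor}$.

After a success, $\norm{w-w'}_t\le2\sqrt m\,\rho^m$ as long as the copies agree
and \eqref{eq:goodw} has not been violated. By Lemma~\ref{lem:adam}(b), their
next values are then Gaussian with the same covariance and with means at
distance at most $\chi=C\sqrt m\,\rho^m\exp(\sqrt m)$. Each step therefore fails
with probability at most $C\chi$. So, with overwhelming probability,
$|\Phi^0_{s+\ell}(\ip ew)-\Phi^0_{s+\ell}(\ip e{w'})|\le C\chi$. These two
variables are bounded and have opposite expectations, and the lemma follows.
\end{proof}

We now transfer this cancellation to the nonlinear run.

\begin{proposition}[\textbf{Drift estimate}]\label{prop:drift}
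Let $\cK$ satisfy Assumption~\ref{ass}, and fix $\kappa\in(0,1/2)$ and $q\ge1$.
Let $k_j\ge1$, and let $\psi$ be Lipschitz on $\cK$ with $|\psi|\le C|A_j|$. Let
$\eta$ be small enough and $b\ge\eta^{-1/2}$. Suppose that
$\eta_t\in[\eta/2,\eta]$ for $s\le t<s+m$, where $1\le m\le\eta^{-q}$. Put
$S_t=\sum_{s\le i<t}\eta_i$. Let $s'$ be the first $t\in[s,s+m]$ with
$S_t\ge4|z_s|/\mu$, and $s'=s+m$ if there is none. With probability at least
$1-\eta$, for all $t\in[s,s+m]$ with $t<\tau$,
\begin{align}
|z_t|&\le\bigl(|z_s|-\mu S_t/4\bigr)_++\eta^{1-\kappa},\label{eq:dr1}\\
\Bigl|\sum_{s'\le i<t}\eta_i\psi(\theta_i)U_{i,j}\Bigr|
&\le\eta^{-\kappa}\bigl(\eta\sqrt m+m(\eta^2+b^{-k_j})\bigr).\label{eq:dr2}
\end{align}
\end{proposition}

\begin{proof}
Put $\nu=\log(1/\eta)$, $\ell=\lceil\eta^{-\kappa/10}\rceil$ and $L=\ell+3$.
Overwhelming refers to $1/\eta$.

\emph{Step 1.} Work on the overwhelming event that $|\xi_t|\le\nu$ on the
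interval. For $t<\tau$,
\[
z_{t+1}-z_t=-\eta_t\Bigl(\sum_{k_l=2}A_l(\theta_t)(U_{t,l}+\sigma\xi_{t,l})
+O(\nu^2\eta+\nu/b)\Bigr).
\]
Write this as $-\eta_t(h_t+\zeta_t)$ with
$\zeta_t=\sigma\sum_{k_l=2}A_l(\theta_t)\xi_{t,l}$. Since
$V_s(\theta)\le\operatorname{diam}\cK$, we have $V_t(\theta)\le C\nu\eta$ for
$t\ge s+\ell$. By \eqref{eq:G}, for $k_l=2$,
\[
\norm{G_l(\theta)-\ip{A_l(\theta_t)}{z_t}}_t\le C\bigl(V_t(\theta)+|z_t|/b+b^{-2}\bigr).
\]
Lemma~\ref{lem:adam}(c) now gives $\ip{z_t}{h_t}\ge\frac\mu2|z_t|-C\nu\eta$.
With overwhelming probability, Lemma~\ref{lem:conf} applies from time $s+\ell$,
with $C\nu$ in place of $\nu$. During the first $\ell$ steps, $z$ changes by at
most $C\nu\ell\eta$. This proves \eqref{eq:dr1}. It also shows that, for a
constant $C_1$,
\begin{equation}\label{eq:settled}
|z_t|\le C_1\nu^2\eta\qquad\text{for }s'+\ell^2\le t\le s+m,\ t<\tau .
\end{equation}

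\emph{Step 2.} Fix $t_0$ with $s+\ell\le t_0\le s+m-L$. Let
$\cE_{t_0}\in\cF_{t_0}$ be the event that $t_0<\tau$, that
$|z_i|\le C_1\nu^2\eta$ on $[t_0-\ell,t_0]$, and that $|\xi_i|\le\nu$ on
$[t_0-\ell,t_0)$. Put $\gamma_l=\eta+b^{-k_l}/\eta$. We claim that
\begin{equation}\label{eq:cond}
|A_j(\theta_{t_0})|\,\bigl|\EE[U_{t_0+L,j}\mid\cF_{t_0}]\bigr|\le C\ell^4\gamma_j
\qquad\text{on }\cE_{t_0}.
\end{equation}
In this step $A$ and the $A_l$ are frozen at $\theta_{t_0}$. Define $w_i=z_i$
for $i\le t_0$, and $w_i=z_{t_0}+A(\theta^{(2)}_i-\theta^{(2)}_{t_0})$ for
$i>t_0$. From time $t_0$ on, $w$ satisfies \eqref{eq:frozen} exactly, except
that $(U_{i,l})_{k_l=2}$ stands in place of $\Psi_i(w)$. In particular
\eqref{eq:anti} applies to it.

Suppose that $|\xi_i|\le\nu$ also on $[t_0,t_0+L)$. For
$t_0-\ell\le i\le t_0+L$ we then have
\[
|\theta_i-\theta_{t_0}|+|z_i|\le C\nu\ell\eta,\qquad
|z_i-w_i|\le C\bigl((\nu\ell\eta)^2+\nu\ell\eta/b\bigr).
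\]
Using \eqref{eq:G}, $\nu^2\le\ell$ and $\eta/b\le\eta^2+b^{-2}$, we obtain
$|G_l(\theta_i)-\ip{A_l}{w_i}|\le C\ell^3\eta\gamma_l$ for all $k_l\ge1$. Before
time $t_0-\ell$ this difference is bounded, and it contributes
$O(\rho^\ell)\le\eta^2$ to the norms at times $i\ge t_0$. If $A_l\ne0$,
Lemma~\ref{lem:adam}(b) therefore gives
\[
|A_l|\,\bigl|U_{i,l}-\Phi^0_i(\ip{A_l}w)\bigr|
\le C\ell^3\eta\gamma_l\,\norm{\ip{\widehat{A_l}}w}_i^{-1},
\qquad t_0\le i\le t_0+L .
\]
The left side is always bounded, and the condition on the noise is overwhelming.
By \eqref{eq:anti}, for $t_0+3\le i\le t_0+L$,
\begin{equation}\label{eq:L2}
\EE\Bigl[|A_l|^2\bigl|U_{i,l}-\Phi^0_i(\ip{A_l}w)\bigr|^2\Bigm|\cF_{t_0}\Bigr]
\le C\ell^6\gamma_l^2 .
\end{equation}
Apply Lemma~\ref{lem:girs} conditionally on $\cF_{t_0+3}$, and then average by
Jensen's inequality. Since $\gamma_l\le\gamma_j$ when $k_l=2$, the bound
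\eqref{eq:L2} shows that $w$ can be coupled, up to time $t_0+L$, with the
solution of \eqref{eq:frozen} started from its history at time $t_0+3$, with
failure probability at most $C\ell^4\gamma_j$. With overwhelming probability
this history has norm at most $C\nu^2\eta\le\ell^{1/10}\eta$. The map
$\Phi^0_t$ is invariant under positive scaling, so Lemma~\ref{lem:sign} applies
to $w/\eta$, with the exponent $10/\kappa$. It yields
\[
\bigl|\EE[\Phi^0_{t_0+L}(\ip{A_j}w)\mid\cF_{t_0}]\bigr|\le C\eta+C\ell^4\gamma_j .
\]
Together with \eqref{eq:L2} for $l=j$, this proves \eqref{eq:cond}.

\emph{Step 3.} For $s+\ell+L\le i<s+m$, put
$X_i=\eta_i\mathbf 1_{\cE_{i-L}}\psi(\theta_{i-L})U_{i,j}$. Then
$|X_i|\le C\eta$, and $|\EE[X_i\mid\cF_{i-L}]|\le C\ell^4\eta\gamma_j$ by
\eqref{eq:cond}. Along each residue class modulo $L$, the variables
$X_i-\EE[X_i\mid\cF_{i-L}]$ are martingale differences. With overwhelming
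probability, the sum of the $X_i$ over every subinterval is therefore bounded in
modulus by
\[
C\nu L\eta\sqrt m+Cm\ell^4(\eta^2+b^{-k_j}).
\]
On the event of Step~1, \eqref{eq:settled} shows that $\cE_{i-L}$ holds for
$s'+2\ell^2\le i<\tau$. For these $i$ we have
$|\eta_i\psi(\theta_i)U_{i,j}-X_i|\le C\nu\ell\eta^2$. The first $2\ell^2$ terms
of \eqref{eq:dr2} contribute at most $C\ell^2\eta$. Since
$\ell^4=o(\eta^{-\kappa})$, the bound \eqref{eq:dr2} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $\kappa=\delta/20$ and $\nu=\log b$. With probability $1-o(1)$,
$|\xi_t|\le\nu$ for all $t\le T$. Steps~1 and~2 treat the times up to $t_*$. If
$t_*=0$, it suffices for this purpose to use the same $\xi_{-1}$ in both runs.

\emph{Step 1: large steps, $k=1$.} Fix $j$ with $k_j\ge1$. Call a time $i$ good
if
\[
|A_j(\theta_i)|>b^{-\kappa}\eta_i\qquad\text{and}\qquad
|\Gamma_j(\theta_i)|>b^{-\kappa}\eta_i|A_j(\theta_i)| .
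\]
The steps are non-increasing, so by Assumption~\ref{ass}(b) the conditional
probability that $\theta_i\in\cK$ and that $i$ is not good is at most
$Cb^{-\kappa}$. Let $m=\lceil3/\kappa\rceil$. With probability $1-o(1)$, every
$i\le T$ with $i<\tau$ admits a good time $i'\ge0$ in $(i-m,i]$. For $i<m$ we
use $i'=0$. If also $i<t_*$, then
\[
|A_j(\theta_i)|\le|A_j(\theta_{i'})|+C\nu\eta_{i'}
\le C\nu b^\kappa|A_j(\theta_{i'})|
\le C\nu b^{2\kappa}\eta_*^{-1}|\Gamma_j(\theta_{i'})| .
\]
Each $i'$ is used at most $m$ times, and the weights of $i$ and $i'$ are
comparable. Hence
$\norm{A_j(\theta)}_t\le C\nu b^{2\kappa}\eta_*^{-1}\norm{\Gamma_j(\theta)}_t$
for $t<t_*\wedge\tau$. By \eqref{eq:G} and Assumption~\ref{ass}(a),
$|G_j-\Gamma_j|\le C|A_j|/b$ on $\cK$.

Compare $X=\theta^{(1)}$ with the screened recursion, in the notation of
Lemma~\ref{lem:girs}. The offsets are the same, so Lemma~\ref{lem:adam}(b) gives
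$|\Delta_t|\le C\nu b^{2\kappa}/(b\eta_*)$ for $t<t_*\wedge\tau$. Let $\tau'$ be
the minimum of $t_*\wedge\tau$ and of the first time at which this bound fails.
Then $\tau'=t_*\wedge\tau$ with probability $1-o(1)$, and
\[
K=CT\nu^2b^{4\kappa}(b\eta_*)^{-2}\le C\nu^2b^{4\kappa-3\delta/2}\to0 .
\]
So $\theta^{(1)}_t=\bar\theta_t$ for all $t\le t_*\wedge\tau$, with probability
$1-o(1)$.

\emph{Step 2: large steps, $k=2$.} Here the step is a constant
$\eta\ge\eta_*\ge1/b$, and $t_*=T$. With probability $1-o(1)$ we have
$|z_t|\le Cb^\kappa\eta$ for $t\le T$, $t<\tau$. This is trivial if
$\eta\ge b^{-\kappa}$. Otherwise it follows from \eqref{eq:dr1} with
$q=2/\kappa$, because $|z_0|\le C\nu\eta+C/b$.

We absorb the term $c/b$ of $z$ in a shift. Let $\phi=A^+c$ on $\cK$, where it
is Lipschitz, and $\phi=0$ elsewhere. Put
\[
X_t=\theta^{(2)}_t+b^{-1}\phi(\theta_{t-1}),\qquad\theta_{-1}=\tho .
\]
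Because of the delay, $X_{t+1}$ is still Gaussian given $\cF_t$, with covariance
$\sigma^2\eta^2I$. For $t<\tau$ and $k_j=2$, Taylor's formula gives
$a(X_t)=z_t+O(\nu\eta/b+b^{-2})$ and $A_j(X_t)=A_j(\theta_t)+O(1/b)$. By
\eqref{eq:G},
\[
|\Gamma_j(X_t)-G_j(\theta_t)|\le Cb^{\kappa-1}\eta .
\]
The shifted points lie in a compact neighborhood of $\cK$ made of regular
points, on which Assumption~\ref{ass} holds and $|A_j|\ge c_0$. The argument
with good times gives $\norm{\Gamma_j(X)}_t\ge c_0b^{-\kappa}\eta$ for all these
$t$, with probability $1-o(1)$.

Compare $X$ with the screened recursion of order $2$. The increment of the shift
contributes $O(\nu/b)$ to $\Delta_t$, so that $|\Delta_t|\le Cb^{2\kappa-1}$ for
$t\ge0$. The initial shift gives $|\Delta_{-1}|\le C/(b\eta)$. Stopping as in
Step~1, we apply Lemma~\ref{lem:girs} with
$K\le C(b^{4\kappa-\delta}+b^{-\delta/2})\to0$. With probability $1-o(1)$ we get
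$|\theta_t^{(2)}-\bar\theta_t^{(2)}|\le C/b$ for $t\le T$, $t<\tau$.

\emph{Step 3: small steps.} We have
$\sum_{t_*\le i<T}\eta_i^2\le T\eta_*^2\le b^{-\delta/2}$. In the Taylor
expansion of $F$ along the run, the noise term is therefore $o(1)$ by Doob's
inequality, and the remainder is $o(1)$ by Markov's inequality. Thus, with
probability $1-o(1)$, for $t_*\le t\le T$ and $t<\tau$,
\begin{equation}\label{eq:taylor}
F(\theta_t)-F(\theta_{t_*})
=-\sum_{t_*\le i<t}\eta_i\sum_{k_j\ge k}\partial_jF(\theta_i)U_{i,j}+o(1).
\end{equation}
Cut $[t_*,T)$ into maximal intervals on which $\eta_t\in(\eta/2,\eta]$, with
$\eta$ a power of $2$. The final intervals, with $\eta<b^{-2}$, contribute at
most $BL_FTb^{-2}=o(1)$. There are $O(\log b)$ other intervals, with
$b^{-2}\le\eta\le2\eta_*$. Proposition~\ref{prop:drift} applies to each of them,
with $q=9$ and with the components of $\partial_jF$ as $\psi$. The total failure
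probability is $O(\eta_*)$.

In each interval, the times $i\ge s'$ contribute $O(b^{2\kappa-\delta/4})$ by
\eqref{eq:dr2}. The sum over the intervals is $o(1)$. The times $i<s'$
contribute at most $BL_FS_{s'\wedge t'}$, where $t'$ is the end of the interval,
or $t$ for the last one. By \eqref{eq:dr1} and the definition of $s'$,
\[
\tfrac\mu4S_{s'\wedge t'}\le|z_s|-|z_{t'}|+2\eta^{1-\kappa}.
\]
These bounds telescope, and their sum is at most $|z_{t_*}|+o(1)$. Since
$z=a+O(1/b)$, this proves \eqref{eq:main}.

\emph{Step 4: proof of \eqref{eq:atstar}.} Cut $[0,t_*)$ in the same way. On an
interval of length at most $\eta^{-2}$, \eqref{eq:dr1} shows that $|z|$
increases by at most $\sqrt\eta$, outside an event of probability $\eta$. On a
longer interval, apply \eqref{eq:dr1} to the last $\lfloor\eta^{-2}\rfloor$
steps. The positive part then vanishes, and the final value of $|z|$ is at most
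$\sqrt\eta$. Sum over the powers of two $\eta\le2\eta_0$. Finally,
$|\theta_0-\tho|\le\sqrt{\eta_0}$ outside an event of probability $C\eta_0$.
\qed

\section{The cost: sharp P\'eclet exponents}\label{sec:cost}

Fix $\cK$, $Y$ and a tolerance $\vartheta>0$. Success at time $T$ is the event
\[
\cS_T=\bigl\{\tau>T,\ \ |r_\sC(\theta_T)|/b+|r_\sD(\theta_T)|\le\vartheta\bigr\}.
\]
The \emph{cost} $T(b)$ is the least $T\ge1$ for which some constant step gives
$\PP(\cS_T)\ge3/4$ for every $y\in Y$. The step may be tuned to $b$, to the
network and to the initial point.

\subsection{Convergence}

For $k=0,1$, let
$\mu_k=\min_{\theta\in\cK,\,|e|=1}\sum_{k_j\le k}|\ip{\partial_jd(\theta)}e|$.
Let $2\mu_2$ be the minimum of $|J^{\mathsf T}e|$ over $\cK$ and over unit
vectors $e$, where $J$ is the Jacobian of $(a,d)$. With
$L_d=\max_\cK\sum_j|\partial_jd|$, put
\[
S^{[k]}=\frac{4|a(\tho)|}\mu+\frac2{\mu_k}
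\Bigl(\max_{y\in Y}|d(\tho)-y|+\frac{4BL_d}\mu|a(\tho)|\Bigr).
\]

\begin{proposition}[\textbf{Upper bounds}]\label{prop:up}
Let $\cK=\{|\theta-\tho|_\infty\le R\}$ satisfy Assumption~\ref{ass}. Let
$k\in\{0,1,2\}$ with $\mu_k>0$ and $S^{[k]}<S<R/B$. Let $\epsilon$ be small
enough in terms of $\vartheta$, $\mu_k$, $p$ and $B$. Let $\delta\in(0,1/3)$,
and use a constant step $\eta$ such that
\begin{align}
&b^k\eta\le\eta^\delta\ \text{ and }\ b^{k+1}\eta\ge\eta^{-\delta}
&&\text{if }k\le1,\label{eq:range}\\
&\eta=b^{-2-\delta}&&\text{if }k=2.\notag
\end{align}
If $k=2$, assume also $a(\tho)=0$. With $T=\lfloor S/\eta\rfloor$, we have
$\PP(\cS_T)\to1$ as $\eta\to0$, uniformly in $y$ and in the admissible $b$.
\end{proposition}

\begin{proof}
All statements below hold with probability tending to one. Since
$T\eta^2\to0$, Lemma~\ref{lem:adam}(a) gives
$|\theta_t-\tho|_\infty\le B\eta t+o(1)$ for $t\le T$. Hence $\tau>T$.

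\emph{The case $k\le1$.} Apply Proposition~\ref{prop:drift} on $[0,T]$ with
$\kappa=\delta/2$. Then $\eta s'=4|a(\tho)|/\mu+o(1)$, and
$|z_t|\le\eta^{1-\kappa}$ for $t\ge s'$. Let
$t_1=s'+\lceil\log^2\eta\rceil$. We have
\[
|r_\sD(\theta_{t_1})|\le|d(\tho)-y|+4BL_d|a(\tho)|/\mu+o(1).
\]
For $k_j\le k$, the gradient is
$\partial_j\cJ=\ip{\partial_jd}{r_\sD}+\ip{\partial_jc}{r_\sC}$. The second term
vanishes if $k=0$. If $k=1$, it is $O(b\eta^{1-\kappa})=o(1)$ after $s'$ and
$O(1/\eta)$ before. Hence, for $t\ge t_1$, the sequence $\partial_j\cJ(\theta)$
is within $o(1)$ of the constant $\ip{\partial_jd}{r_\sD}(\theta_t)$ in the norm
$\norm\cdot_t$. Lemma~\ref{lem:adam}(c) gives
\begin{equation}\label{eq:descD}
\sum_{k_j\le k}\ip{\partial_jd}{r_\sD}(\theta_t)\,U_{t,j}
\ge\mu_k|r_\sD(\theta_t)|-2Bp\epsilon-o(1).
\end{equation}
Expand $F=(|r_\sD|^2+\vartheta^2/16)^{1/2}$ along the run, as in
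\eqref{eq:taylor}. For $k_j>k$ we have $|\partial_jF|\le C|A_j|$. By
\eqref{eq:dr2}, these parameters contribute at most
$C\eta^{-\kappa}(\sqrt\eta+1/(b^{k+1}\eta))=o(1)$ on any subinterval of
$[t_1,T]$. If $|r_\sD|\ge\vartheta/4$, then $F\le\sqrt2|r_\sD|$. So
\eqref{eq:descD} implies, for small $\epsilon$,
\begin{equation}\label{eq:decr}
F(\theta_t)-F(\theta_{t'})\le-\tfrac12\mu_k\eta(t-t')+o(1)
\end{equation}
whenever $t_1\le t'\le t\le T$ and $|r_\sD|\ge\vartheta/4$ on $[t',t)$. If this
condition holds on all of $[t_1,T)$, the choice of $S$ gives
$F(\theta_T)\le\vartheta/4+o(1)$. Otherwise we apply \eqref{eq:decr} after the
last time at which $|r_\sD|<\vartheta/4$, and obtain
$F(\theta_T)\le\sqrt2\,\vartheta/4+o(1)$. In both cases $\cS_T$ holds.

\emph{The case $k=2$.} Now take $F=(|r|^2+\vartheta^2/16)^{1/2}$. On $\cK$, its
gradient is $O(b)$, and the Hessians of $F$ and $\cJ$ are $O(b^2)$. Since
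$Tb^2\eta^2\to0$, the noise term and the remainder in the expansion of $F$ are
$o(1)$. Also $V_t(\nabla\cJ(\theta))\le Cb^2\eta\log b=o(1)$. The gradient of
$\cJ$ is the transposed Jacobian of $(z,d)$ applied to $(b\,r_\sC,r_\sD)$. For
large $b$, Lemma~\ref{lem:adam}(c) therefore gives
\[
\ip{\nabla\cJ(\theta_t)}{U_t}\ge\mu_2\,|(b\,r_\sC,r_\sD)(\theta_t)|-2Bp\epsilon-o(1).
\]
So \eqref{eq:decr} holds with $r$ in place of $r_\sD$. Let $t_1$ be the first
time at which $|r_\sC|\le b^{-1/2}$. Before $t_1$, the right side above is at
least $c_0\sqrt b$. Since $F(\theta_0)=O(1)$, it follows that $F$ stays bounded
and that $\eta t_1=O(b^{-1/2})$. Hence
$|r(\theta_{t_1})|\le|d(\tho)-y|+o(1)$, and we conclude as in the first case.
\end{proof}

\subsection{The three exponents}

Suppose that the Jacobian of $(a,d)$ has full row rank at $\tho$. The Gram
matrix at $\tho$ then has a condition number of exact order $b^2$, as in
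\cite{kb}. Let $k_\star$ be the smallest $k$ such that the Jacobian of $d$ with
respect to the parameters of order at most $k$ has full row rank at some point
of $\R^p$.

\begin{theorem}[\textbf{P\'eclet exponents}]\label{thm:cost}
Let $\tho$ be a regular point with $a(\tho)=0$, at which both the Jacobian of
$(a,d)$ and the Jacobian defining $k_\star$ have full row rank. Let $\cK$ be any
compact neighborhood of $\tho$ made of regular points. Let $Y$ be a small enough
ball centered at $d(\tho)$, then let $\vartheta$ be small enough, and then
$\epsilon$. As $b\to\infty$,
\[
T(b)=\Pe^{\,k_\star+o(1)} .
\]
If $k_\star=0$, then $T(b)=O(1)$. If $k_\star=1$, the lower bound also holds for
all non-increasing steps with $\eta_0$ below a constant independent of $b$.
\end{theorem}

For a network analytic in $\theta$, the rank conditions and the conditions
$A_j\neq0$ hold at almost every $\tho$, as soon as the Jacobian of $(a,d)$ has
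full row rank at one point. These conditions do not involve $f^1$. The remaining
condition $a(\tho)=0$ says that the transport problem is already solved when the
training starts.

\begin{proof}
Put $k=k_\star$. For the upper bound, apply Proposition~\ref{prop:up} on a small
cube around $\tho$ contained in $\cK$. There $\mu_k>0$, and $S^{[k]}$ is
proportional to the radius of $Y$. Take $\eta$ small and fixed if $k=0$,
$\eta=b^{-1/(1-\delta)}$ if $k=1$, and $\eta=b^{-2-\delta}$ if $k=2$. The number
$\delta$ is arbitrarily small.

For the lower bound, let $k\ge1$. Write $\theta=(x,x')$ with $x=\theta^{(k)}$,
and let $Q\times Q'$ be a compact box containing $\cK$ in its interior. By the
definition of $k_\star$, all points are critical for the map
$x'\mapsto d(x,x')$. By Sard's theorem, the compact set $Z(x)=d(x,Q')$ has
measure zero. It is a single point if there is no parameter of order below $k$.
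The measure of its $2\vartheta$-neighborhood tends to zero with $\vartheta$.
This convergence is uniform on the compact set $Q$, because $x\mapsto Z(x)$ is
Lipschitz for the Hausdorff distance. Choose $\vartheta$ so that this measure is
at most half that of $Y$ for all $x\in Q$.

Let $T\le b^{k-\delta}$. Apply Theorem~\ref{thm:main} to $F(\theta)=x$, and put
$X=\bar\theta^{(k)}_{t_*}$. For a constant step, either $t_*=T$, or $t_*=0$ and
$a(\theta_0)\to0$ in probability. In both cases $|\theta_T^{(k)}-X|=o(1)$ with
probability $1-o(1)$. On $\cS_T$, the datum $y$ is within $\vartheta$ of
$Z(\theta^{(k)}_T)$. Therefore, uniformly in $y$,
\[
\PP(\cS_T)\le\PP\bigl(X\in Q,\ \operatorname{dist}(y,Z(X))\le2\vartheta\bigr)+o(1).
\]
The law of $X$ does not depend on $y$. By Fubini's theorem, the average of the
right side over $y\in Y$ is at most $1/2+o(1)$. Hence $T(b)>b^{k-\delta}$ for
large $b$.

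If $k=1$ and the steps are only non-increasing, \eqref{eq:main} and
\eqref{eq:atstar} give $|\theta^{(1)}_T-X|\le C\sqrt{\eta_0}+o(1)$ outside an
event of probability $C\eta_0+o(1)$. For small $\eta_0$ the same argument
applies.
\end{proof}

\subsection{Shared trunk and disjoint subnetworks}

In this subsection we work in the one-dimensional setting. We assume that every
column of $H_{\sC\sD}$ is nonzero, as for a fluid exchanging heat with one or
several walls. We use that the functions $g_0\tanh(\omega x+o)$ span a dense
subspace of $L^2(0,1)$ \cite{hornik}.

\begin{corollary}[\textbf{Separation of the architectures}]\label{cor:archi}
Consider fully connected $\tanh$ networks multiplied by $g_0$, with two hidden
layers of widths $M_1\ge nN$ and $M$, where $n\le M\le N-2$. For almost every
$\tho$, and $f^1$ such that $a(\tho)=0$, Theorem~\ref{thm:cost} applies. The
cost is $\Pe^{1+o(1)}$ for disjoint subnetworks and $\Pe^{2+o(1)}$ for a shared
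trunk with linear heads.
\end{corollary}

\begin{proof}
Set the first-layer weights to zero and take all other parameters positive. The
derivative of $u_{\theta,i}$ with respect to any parameter feeding it is then a
nonzero multiple of $g_0$ or $xg_0$. These functions are not annihilated by the
maps $\mathsf L_i$ of Proposition~\ref{prop:ass}. So the trunk, the convective
heads and the convective subnetworks have order $2$. The diffusive heads and
subnetworks have order $1$.

Next set the weights and biases of the second layer to zero, and take output
matrices of full row rank. The derivatives with respect to the second-layer
weights then span the functions $g_0\tanh(\omega_lx+o_l)$ in each component,
where $(\omega_l,o_l)$ are the first-layer neurons. By density and by the
independence shown in Section~\ref{ssec:sys}, suitable neurons make the Jacobian
of $(a,d)$ of full row rank. For disjoint subnetworks, the same holds for the
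Jacobian of $d$ with respect to the diffusive subnetworks, so that $k_\star=1$.
By analyticity these ranks are attained almost everywhere. For the shared trunk
there are only $|\sD|(M+1)<|\sD|N$ parameters of order at most $1$, so that
$k_\star=2$.
\end{proof}

The exponent $1$ does not require a prepared initial point.

\begin{corollary}[\textbf{Gaussian initialization}]\label{cor:gauss}
Consider the network \eqref{eq:net} with $\tho$ standard Gaussian, and let
$\varsigma>0$. There are $R>0$ and a ball $Y$, independent of $M$, such that the
following holds for every large $M$, with probability at least $1-\varsigma$
over $\tho$. For $\cK=\{|\theta-\tho|_\infty\le R\}$, every $\vartheta\in(0,1]$
and every small enough $\epsilon$, one has $T(b)=\Pe^{1+o(1)}$.
\end{corollary}

\begin{proof}
In this proof the constants do not depend on $M$. In the sums defining $\mu$ and
$\mu_1$, keep only the output weights. Each term is $M^{-1/2}$ times a bounded
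Lipschitz function of $(e,\omega_{il},o_{il})$. By density and independence, the
sum over $i$ of these functions has positive expectation for every unit $e$. The
law of large numbers on a finite net of vectors $e$ gives
$\mu,\mu_1\ge c_0\sqrt M$ for small $R$, with probability tending to one. The
bound survives the removal of one neuron, so Proposition~\ref{prop:ass}(ii)
applies. Likewise $L_d\le C\sqrt M$. The second moments of $a(\tho)$ and
$d(\tho)$ are bounded. With probability at least $1-\varsigma$ we therefore have
$|a(\tho)|+|d(\tho)|\le C$ and $4BL_d|a(\tho)|/\mu\le C_1$.

Let $Y$ be the ball of center $0$ and radius $C_1+2$. Then
$S^{[1]}=O(M^{-1/2})$, and Proposition~\ref{prop:up} gives the upper bound. No
parameter has order $0$, so $d$ is an observable of order $1$. For
$T\le b^{1-\delta}$ and a constant step, Theorem~\ref{thm:main} gives
\[
\PP(\cS_T)\le\PP\bigl(|y-d(\bar\theta_{t_*})|<C_1+2\bigr)+o(1).
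\]
For two opposite points $y$ of the boundary of $Y$, the events on the right are
disjoint. One of them has probability at most $1/2$.
\end{proof}

\subsection{Adam without perturbation}

\begin{proposition}[\textbf{Unperturbed Adam}]\label{prop:exact}
Let $\sigma=0$ and assume that $\Gamma_j(\tho)\ne0$ for all $k_j\ge1$. Let $\cK$
be any compact set and let the steps be arbitrary in $[0,1]$. For large $b$,
\[
|\theta^{(1)}_t-\bar\theta_t|\le b^{-1/2}\qquad
\text{for all }t<\tau\text{ with }t\le c_0\sqrt{\log b}.
\]
In particular, if no parameter has order $0$ and $\vartheta$ is smaller than the
radius of $Y$, then no number of iterations bounded in $b$ achieves
$|r_\sD|\le\vartheta$ for all $y\in Y$.
\end{proposition}

\begin{proof}
Let $\delta_t=1/b+\max_{i\le t}|\theta^{(1)}_i-\bar\theta_i|$. While $t<\tau$
and $\delta_t\le1$, we have
$\norm{G_j(\theta)-\Gamma_j(\bar\theta)}_t\le C\delta_t$. The term of index $0$
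gives $\norm{\Gamma_j(\bar\theta)}_t\ge c_0\rho^t$. By
Lemma~\ref{lem:adam}(b), $\delta_{t+1}\le C\rho^{-t}\delta_t$. Hence
$\delta_t\le\exp(Ct^2)/b$, which proves the bound. For bounded $T$, the iterates
stay in a fixed cube by Lemma~\ref{lem:adam}(a). Then
$d(\theta_T)-d(\bar\theta_T)\to0$, and $\bar\theta_T$ does not depend on $y$.
\end{proof}

\section{The remedy: a truncated gradient}\label{sec:rem}

By \eqref{eq:G}, the parameters of order $1$ are screened by the single term
$\ip{\partial_jc}{r_\sC}$. The \emph{truncated run} is \eqref{eq:adam} with this
term removed, that is, with $\partial_j\cJ$ replaced by
$\ip{\partial_jd}{r_\sD}$ when $k_j=1$. For disjoint subnetworks, this amounts
to stopping the differentiation through $u_\sD$ in the convective equations. It
needs no weight and no reference frequency. Related devices are sequential
training of the fields \cite{haghighat} and separate moments for each loss term
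\cite{yao}.

\begin{theorem}[\textbf{Cost uniform in the P\'eclet number}]\label{thm:remedy}
Let $\cK$, $S$ and $\epsilon$ be as in Proposition~\ref{prop:up} with $k=1$, and
let $\varsigma>0$. There are a constant step $\eta$ and a time $T$, independent
of $b$, such that the truncated run satisfies $\PP(\cS_T)\ge1-\varsigma$ for all
$b\ge1/\eta$ and all $y\in Y$.
\end{theorem}

\begin{proof}
The proofs of \eqref{eq:dr1}, and of \eqref{eq:dr2} for $k_j=2$, use the updates
of the parameters of lower order only through the bound $|U_{t,l}|\le B$. These
estimates therefore hold for the truncated run. In the proof of
Proposition~\ref{prop:up}, the first condition of \eqref{eq:range} served only
to neglect the term that has now been removed. The second condition holds for
$b\ge1/\eta$. So $\PP(\cS_{\lfloor S/\eta\rfloor})\to1$ as $\eta\to0$, uniformly
in $b\ge1/\eta$ and in $y$. It remains to fix $\eta$ small enough.
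\end{proof}

The theorem covers the disjoint subnetworks of Corollaries~\ref{cor:archi} and
\ref{cor:gauss}. The truncated run carries the same Gaussian perturbation as the
original one, so the perturbation alone does not account for the exponent $1$.

\section{Conclusion}

\emph{Mechanism (Q1).} The oscillations of the convective residual dominate the
second moment of every parameter that acts on it. They cancel on average, and
they hide the diffusive source from the parameters of order $k$ during
$\Pe^{k-o(1)}$ iterations.

\emph{Cost (Q2).} A condition number of order $\Pe^2$ is compatible with the
exponents $0$, $1$ and $2$. The exponent is determined by the parameters that
are needed to control the diffusive residual. When every diffusive component
exchanges with a convective one, disjoint subnetworks have exponent $1$, and a
shared trunk with a narrow last layer has exponent $2$.

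\emph{Remedy (Q3).} For disjoint subnetworks, truncating the gradient gives a
cost independent of the P\'eclet number.

These results are asymptotic in $b$ for a fixed network and fixed test
functions, and their constants are not uniform as $\sigma\to0$. We have not
proved the polynomial lower bounds for $\sigma=0$, nor the exponent $2$ for
variable steps or unprepared initial points.

\begin{thebibliography}{99}

\bibitem{cohen} J.~M. Cohen et al., Adaptive gradient methods at the edge of
stability, arXiv:2207.14484 (2022).

\bibitem{das} R.~Das, N.~Agarwal, S.~Sanghavi, I.~S. Dhillon, Towards
quantifying the preconditioning effect of Adam, arXiv:2402.07114 (2024).

\bibitem{elich} C.~Elich, L.~Kirchdorfer, J.~M. K\"ohler, L.~Schott, Examining
common paradigms in multi-task learning, arXiv:2311.04698 (2023).

\bibitem{fong} Y.~Fong, H.~Yang, Adam at the edge of stability: adaptive
feedback, provable oscillation, and gradient reversal, arXiv:2608.20638 (2026).

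\bibitem{gao} Y.~Gao, On the global convergence of stochastic Adam for
physics-informed neural networks, arXiv:2611.11905 (2026).

\bibitem{haghighat} E.~Haghighat, D.~Amini, R.~Juanes, Physics-informed neural
network simulation of multiphase poroelasticity using stress-split sequential
training, arXiv:2110.03049 (2021).

\bibitem{hms} M.~Hairer, J.~C. Mattingly, M.~Scheutzow, Asymptotic coupling and
a general form of Harris' theorem with applications to stochastic delay
equations, Probab. Theory Related Fields 149 (2011) 223--259.

\bibitem{hornik} K.~Hornik, Approximation capabilities of multilayer feedforward
networks, Neural Networks 4 (1991) 251--257.

\bibitem{kharazmi} E.~Kharazmi, Z.~Zhang, G.~E. Karniadakis, Variational
physics-informed neural networks for solving partial differential equations,
arXiv:1912.00873 (2019).

\bibitem{kingma} D.~P. Kingma, J.~Ba, Adam: a method for stochastic
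optimization, ICLR (2015).

\bibitem{kb} A.~O. Kouma, G.~J.-M. Bomisso, Double screening and P\'eclet
threshold in VPINN training for heterogeneous coupled
convection-diffusion-reaction systems, arXiv:2607.21352 (2026).

\bibitem{li} X.~Li, H.~Wen, K.~Lyu, Adam reduces a unique form of sharpness:
theoretical insights near the minimizer manifold, arXiv:2511.02773 (2025).

\bibitem{park} Y.~Park, J.~Kim, J.~Hong, Coupling-robust accuracy in
multiphysics physics-informed neural networks via Kronecker-preconditioned
optimization, arXiv:2605.23391 (2026).

\bibitem{spielman} D.~A. Spielman, S.-H. Teng, Smoothed analysis of algorithms:
why the simplex algorithm usually takes polynomial time, J. ACM 51 (2004)
385--463.

\bibitem{tsybakov} A.~B. Tsybakov, Introduction to Nonparametric Estimation,
Springer, 2009.

\bibitem{yao} J.~Yao, C.~Su, Z.~Hao, S.~Liu, H.~Su, J.~Zhu, MultiAdam:
parameter-wise scale-invariant optimizer for multiscale training of
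physics-informed neural networks, arXiv:2306.02816 (2023).

\bibitem{zhang} Y.~Zhang, C.~Chen, T.~Ding, Z.~Li, R.~Sun, Z.-Q. Luo, Why
transformers need Adam: a Hessian perspective, NeurIPS (2024).

\bibitem{zheng} E.~Zheng, X.~Song, Task-contribution dynamics of Adam in
physics-informed neural networks: slow-manifold analysis and gradient
modulation, arXiv:2611.08910 (2026).

\end{thebibliography}
\end{document}
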